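# The Limits of Preference Data as a Substitute for Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Dai and Awasthi model post-training as routing queries to $m$ pretrained circuits. They prove that unlimited preference data can leave distortion $\Omega(\sqrt m)$, and they propose adding a small amount of cardinal feedback. We determine, up to constant factors, how much is needed. Consider models of capacity $d$ with unit-sum utilities, and suppose every comparison is free. For all $1+m^{-2}\le D\le c\sqrt m$, the worst-case number of noisy scores required for distortion $D$ is
$$\Theta\left(\frac{dm}{(D-1)\ln D}\cdot\frac{\ln(1+(D-1)m)}{\ln D}\right).$$
With exact scores, the second factor disappears. In particular, the $\sqrt m$ barrier survives order $d\sqrt m/\ln m$ scores, and no more. We also find the value of shorter rankings. At distortion $1+\epsilon$, attaching a $k$-wise ranking to each noisy score reduces the number of scores by a factor $\Theta(\epsilon k/\ln(1+\epsilon k))$. Pairwise data, and even rankings of $1/\epsilon$ responses, therefore save only a constant factor.

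## 1 Introduction

Labelers find it easier to compare responses than to score them, and post-training pipelines rely heavily on comparisons. Zhao, Dai and Awasthi [ZDA25] showed that this has a cost which more comparisons cannot remove. A model with $m$ circuits, trained on all possible noiseless comparisons, can fall short of the best post-trained model by a factor $\Omega(\sqrt m)$. Their suggested remedy is to add scores, supported by a voting rule that attains constant distortion with $O(\log^2 m)$ cardinal queries [ABFV21].

That guarantee counts exact scores *per voter*. In post-training, the voters are all the queries a user might ask, so even one score per voter is out of reach. Human scores are also noisy. How many scores are needed in total before the lower bound gives way? And how many does preference data save, compared with learning from scores alone?

We answer both questions tightly. Let $d$ be the capacity of the model, the logarithm of the number of ways it can route queries.

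- **The barrier persists under a substantial score budget** (Theorem 3.2). Distortion can remain $\Omega(\sqrt m)$ after order $d\sqrt m/\ln m$ adaptively chosen exact scores. Constant distortion takes $\Theta(dm)$ exact scores or $\Theta(dm\ln m)$ noisy ones.
- **Complete rankings are valuable** (Theorem 4.1). For utilities in $[0,1]$, additive error $\epsilon$ takes $\Theta(dm/\epsilon^2)$ noisy scores without preference data. With complete rankings, $O(d/\epsilon^3)$ suffice, with no assumption of coverage or of a well-specified reward model.
- **Short rankings are not** (Theorems 4.1 and 4.2). In the same setting, a $k$-wise ranking multiplies the value of a score by $\Theta(1+\epsilon k)$. A version of this lower bound holds for every pretrained model.

The lower bounds arrange utilities in a staircase and raise a step without changing any comparison. The raised steps encode the identity of one good router. The upper bounds cut each ranking into blocks according to the current router distribution, and they credit an entire block with the score of its best member.

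### 1.1 Related works

**Distortion with cardinal queries.** Distortion was introduced in [PR06], and the $\Omega(\sqrt m)$ bound for elections is from [BCH+12]. Most work on value queries limits the number of exact queries per voter [ABFV21, CF24, ES25]. For deterministic rules, $\Theta(\log m)$ per voter is now known to be the price of constant distortion [CF24, AFV26].

The closest work is by Bhaskar, Kumar and Pyne [BKP26], who count total queries in a single election with exact values. Given rankings, they prove that $O(m\log m\log(m/\epsilon)/\epsilon^2)$ queries suffice for distortion $1+\epsilon$, that $\Omega(m/\epsilon^2)$ are needed, and that distortion $D$ needs $\Omega(m/D^2)$. We compare these bounds with ours at the end of Section 3.

**Learning from scores and comparisons.** Without rankings, our problem is policy learning in contextual bandits, where the rate $dm/\epsilon^2$ is classical [ACFS02, Ito24]. Comparisons are known to save labels in classification and regression under structural assumptions on the target [KLMZ17, XBSD20]. We make no such assumption.

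**Techniques we build on.** Our algorithm uses exponential weights [ACFS02]. Its balance between rounding error and exploration, which produces $\epsilon^{-3}$, parallels the analysis of posted prices [KL03]. Uniform random thresholds were used for distortion in [BDG18]. Geometric blocks with one hidden raised block appear in a matching lower bound in [AFV26]. Our planting lemma adapts information-spectrum arguments from channel coding [HV93, VH94].

## 2 A formal perspective on post-training with scores

**Formal model.** We use the routing model of [ZDA25]. A pretrained model has a finite query set $\mathcal Q$, a set $\mathcal S$ of $m$ circuits, a set $\mathcal Z$ of representations, and a class $\Phi\subseteq\mathcal Z^{\mathcal Q}$. Distinct circuits give distinct responses. Post-training selects a *router* $\pi=g\circ\phi$, with $\phi\in\Phi$ and $g:\mathcal Z\to\mathcal S$. Algorithms may randomize their output, which also covers randomized maps $g$.

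The *capacity* of the model is
$$d=\ln|\Phi|+|\mathcal Z|\ln m,$$
so there are at most $e^d$ routers. As in [ZDA25], the query set is much larger than the model. We assume $|\mathcal Q|\ge dm^9$ and have not optimized this exponent.

Let $u_q(s)\in[0,1]$ be the utility of answering $q$ with circuit $s$. For a uniformly random query $q$, write
$$U(\pi)=\mathbb E_q\,u_q(\pi(q)),\qquad U^*=\max_\pi U(\pi).$$
Utilities are *unit-sum* if $\sum_su_q(s)=1$ for every $q$. In that case a uniformly random constant router earns $1/m$, so $U^*\ge1/m$.

An algorithm with output $\hat\pi$ has *distortion* $D$ if $U^*\le D\,\mathbb E U(\hat\pi)$ on every instance. It has *additive error* $\epsilon$ if $U^*\le\mathbb EU(\hat\pi)+\epsilon$ on every instance.

**Rankings and scores.** Each query has a ranking of the circuits by decreasing utility, with ties broken arbitrarily. Each pair $(q,s)$ also has a *score* $Y_q(s)\in[0,1]$.

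- *Exact* scores equal $u_q(s)$.
- *Noisy* scores are independent random variables with means $u_q(s)$. Our noisy lower bounds use Bernoulli scores.

Asking for the same score twice returns the same number. An algorithm has *budget* $T$ if it never requests more than $T$ scores. It knows the pretrained model and may choose its requests adaptively.

The *score complexity* of a target is the smallest budget that attains it for every model with $m$ circuits, capacity at most $d$, and at least $dm^9$ queries. Throughout, $m$ is sufficiently large and $c>0$ is a sufficiently small absolute constant. All implicit constants are absolute.

## 3 Limits of preference data under a score budget

In this section the algorithm receives the complete ranking of every query for free.

### 3.1 Warm-up: A change that no comparison detects

**Example 3.1.** Let $m=1/\epsilon$, and give the circuit in position $j$ utility $3/4-j\epsilon/2$. Raising any one utility by $\epsilon/4$ leaves the ranking unchanged. Only a score for that particular circuit carries information about the change.

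The example suggests that rankings cannot reduce the effective number of circuits below $1/\epsilon$. It also suggests how to reach that number when $m$ is large.

Cut a ranking into $1/\epsilon$ consecutive blocks, each receiving an $\epsilon$ fraction of the current router's probability. Replace every utility by the highest utility in its block. This never lowers the value of the optimal router. It raises the value of the current router by at most $\epsilon$, because the drops within the blocks sum to at most one. The rounded utilities may be very inaccurate for other routers, but exponential weights needs only these two facts.

### 3.2 A tight bound for every distortion

**Theorem 3.2.** *Let $d\ge2m\ln m$ and $1+m^{-2}\le D\le c\sqrt m$. With unit-sum utilities and all rankings available, the score complexity of distortion $D$ is*
$$\Theta\left(\frac{dm}{(D-1)\ln D}\right)\quad\text{for exact scores,}$$
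$$\Theta\left(\frac{dm}{(D-1)\ln D}\cdot\frac{\ln(1+(D-1)m)}{\ln D}\right)\quad\text{for noisy scores.}$$

Taking $D$ near $\sqrt m$ shows how far the impossibility of [ZDA25] extends.

**Corollary 3.3.** *For every $d\ge 2m\ln m$, some model of capacity at most $d$ forces distortion $\Omega(\sqrt m)$ on every algorithm with unlimited preference data and $c\,d\sqrt m/\ln m$ exact scores. On every model, $\omega(d\sqrt m/\ln m)$ noisy scores suffice for distortion $o(\sqrt m)$.*

The proofs are in Appendix A. For the lower bound, we draw about $e^{d/2}$ representation maps at random and secretly select one. On each query, we raise the step of the staircase to which that map points. Maps rarely point to high steps, and we balance the probabilities so that no step is more informative to score than another. The extra factor for noisy scores is the number of steps that fit.

The main difficulty is that the algorithm knows all the maps and can search $\mathcal Q$ for queries that separate its leading candidates. We rule out any gain from this search with a concentration bound that holds for all transcripts at once.

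**Connection to existing distortion results.** The bound $\Omega(m/D^2)$ of [BKP26] is constant at $D\approx\sqrt m$. Even multiplied by $d$, it is smaller than our exact-score bound by a factor of order $D/\ln D$ for $D\ge2$. Their algorithm uses the fact that an exact value at rank $j$ is at most $1/j$, which fails for noisy scores. Theorem 3.2 shows that noise changes the rate itself: for $\epsilon\ge1/m$, it costs a factor $\Theta(\ln(1+\epsilon m)/\epsilon)$.

## 4 Short rankings as a case study

Preference datasets usually compare only a few responses per query. A *$k$-wise algorithm* may choose, for each query, one slate of at most $k$ circuits and see its ranking for free. It may then request the score of one member of the slate. It can inspect as many queries as it likes before deciding which to score. The case $k=1$ is learning from scores alone.

**Theorem 4.1.** *Let $d\ge2m\ln m$, $1\le k\le m$ and $m^{-2}\le\epsilon\le c$. For $k$-wise algorithms with noisy scores, the score complexity is*
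$$\Theta\left(\frac{dm^2}{\epsilon^2}\cdot\frac{\ln(1+\epsilon k)}{\epsilon k}\right)\quad\text{for distortion }1+\epsilon\text{ with unit-sum utilities,}$$
$$\Theta\left(\frac{dm}{\epsilon^2}\cdot\frac1{1+\epsilon k}\right)\quad\text{for additive error }\epsilon\text{ with utilities in }[0,1].$$
*The upper bounds hold for all $d$.*

A score is informative about other circuits of nearly the same utility. In the hard instance for additive error, a slate contains about $\epsilon k$ such circuits. This is why rankings begin to help only when $k$ exceeds $1/\epsilon$.

The lower bounds so far use a specially constructed model. As in [ZDA25], one can also prove a bound for an arbitrary model.

**Theorem 4.2.** *Consider any pretrained model. Suppose some $\phi_0\in\Phi$ sends at most a $1/r$ fraction of the queries to each representation. Then both lower bounds of Theorem 4.1 hold for this model, with $r$ in place of $d$ and without the condition $d\ge 2m\ln m$.*

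One may always take $r=1$. If $\phi_0$ divides the queries evenly and $\ln|\Phi|\le|\mathcal Z|\ln m$, then $d\le2r\ln m$. For such a model, the bound is tight up to a factor $O(\ln m)$.

## 5 Discussion

Cardinal feedback does overcome the limits of preference data, with a budget independent of the number of queries. That budget is linear in capacity, however, and the savings from preference data depend on the length of the rankings. Long rankings of the scored queries can remove almost a factor of $m$. Pairwise rankings remove only a constant factor in the worst case.

Our results concern information only: the algorithms keep a weight for every router. We do not determine the effect of obtaining many independent scores for the same response, or of scoring several members of a short slate. These variants, and an efficient implementation, remain open.

## A Omitted proofs

### A.1 Upper bounds in Theorems 3.2 and 4.1

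Fix $\rho>1$, $x>0$ and an integer $h\ge0$. Partition the circuits into $J=\lceil m/k\rceil$ groups of size at most $k$. For complete rankings, take $k=m$.

**Defining the blocks.** Fix a query, a distribution $p$ on circuits, and a group $G$. Let $F(s)$ be the $p$-mass of the members of $G$ ranked at or above $s$. Make each of the top $h$ members its own block. Divide the other members into blocks according to the value of
$$\lfloor\log_\rho(1+F(s)/x)\rfloor.$$
Each block is consecutive in the ranking of $G$. Let $\bar u(s)\ge u(s)$ be the utility of the top member of the block containing $s$.

**Lemma A.1.** *Let $u_G^{h+1}$ be the $(h+1)$-st highest utility in $G$, or zero if there is none. Then*
$$\sum_{s\in G}p(s)\bar u(s)\le\rho\sum_{s\in G}p(s)u(s)+(\rho-1)x\,u_G^{h+1}.$$

*Proof.* For $\xi\ge0$, the sets $A=\{u>\xi\}$ and $\bar A=\{\bar u>\xi\}$ are prefixes of the ranking of $G$. They coincide if $\xi\ge u_G^{h+1}$. Otherwise their last members lie in the same block, so $x+p(\bar A)\le\rho(x+p(A))$. Integrate over $\xi$. ∎

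Whatever the ranking, $G$ has at most
$$K_G=\min\{k,\ h+1+\lfloor\log_\rho(1+p(G)/x)\rfloor\}$$
blocks. By concavity,
$$\sum_GK_G\le K:=J\min\{k,\ h+1+\log_\rho(1+1/(Jx))\}.$$

**The algorithm.** Give every router weight one, and repeat the following for $T$ rounds.

1. Draw a uniformly random unused query $q$. Let $p(s)$ be the fraction of the total weight on routers that send $q$ to $s$.
2. Choose group $G$ with probability $K_G/K$ and obtain its ranking. Then choose each of its blocks with probability $1/K_G$. With the leftover probability at either stage, skip the round.
3. Request the score $Y$ of the top member of the chosen block. Multiply by $1+(\rho-1)Y$ the weight of every router that sends $q$ into this block.

Finally, pick a uniformly random round and sample a router from the weights at its start. Write $\hat U$ for the expected utility of this router.

**Lemma A.2.** *Suppose $|\mathcal Q|\le\rho(|\mathcal Q|-T)$. Then*
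$$U^*\le\rho^3\hat U+\rho\beta+\frac{Kd}{T\ln\rho},\tag{1}$$
*where $\beta=(\rho-1)x/(h+1)$ for unit-sum utilities and $\beta=(\rho-1)xJ$ for utilities in $[0,1]$.*

*Proof.* Every block is chosen with probability exactly $1/K$. Each round's query is marginally uniform, and $\ln(1+(\rho-1)Y)\ge Y\ln\rho$. Since $\bar u\ge u$, the final log-weight of an optimal router has expectation at least $TU^*\ln\rho/K$.

Given the past and the current query, the expected increase in the logarithm of the total weight is at most
$$\frac{\rho-1}K\sum_sp(s)\bar u(s)\le\frac{\rho-1}K\Big(\rho\sum_sp(s)u_q(s)+\beta\Big),$$
by Lemma A.1. Given the past, each query is drawn with probability at most $\rho/|\mathcal Q|$. The initial total weight is at most $e^d$. Therefore
$$\frac{TU^*\ln\rho}K\le d+\frac{T(\rho-1)}K(\rho^2\hat U+\beta).$$
Now use $\rho-1\le\rho\ln\rho$. ∎

In every application below, $T=O(dm^6)$ and $\rho-1=\Omega(m^{-2})$. The hypothesis of the lemma thus follows from $|\mathcal Q|\ge dm^9$.

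**Distortion $1+\epsilon$, for $\epsilon\le1$.** Set
$$\rho=1+\frac\epsilon{10},\quad h=\lceil1/\epsilon\rceil,\quad x=\frac1{\epsilon m},\quad T=\left\lceil\frac{10Kdm}{\epsilon\ln\rho}\right\rceil.$$
Since $U^*\ge1/m$, inequality (1) gives $(1-0.21\epsilon)U^*\le(1+0.34\epsilon)\hat U$. Hence $U^*\le(1+\epsilon)\hat U$. Moreover,
$$K=O\left(\frac mk\min\left\{k,\frac{1+\ln(1+\epsilon k)}\epsilon\right\}\right)=O\left(\frac{m\ln(1+\epsilon k)}{\epsilon k}\right).$$
This proves the first upper bound of Theorem 4.1. Taking $k=m$ and $\epsilon=\min\{D-1,1\}$ proves the noisy upper bound of Theorem 3.2 for $D\le4$.

**Distortion $D\ge4$.** Set
$$k=m,\quad\rho=(D/2)^{1/3},\quad h=0,\quad x=\frac1{2m},\quad T=\left\lceil\frac{4Kdm}{D\ln\rho}\right\rceil.$$
Then $K=O(\ln m/\ln D)$, and (1) gives $U^*\le\frac D2(\hat U+1/m)$. Replacing the output by a uniformly random constant router with probability $1/2$ gives distortion $D$.

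**Additive error $\epsilon$.** Set $\rho=1+\epsilon/10$, $h=0$, $x=1/J$ and $T=\lceil10Kd/(\epsilon\ln\rho)\rceil$. Then $K=O(m/(1+\epsilon k))$, and (1) gives $U^*\le\hat U+0.55\epsilon$.

**Exact scores.** Replace steps 2 and 3 as follows. Draw $\xi$ uniformly from $[0,1]$, and score circuits from the top until a score is at most $\xi$. Multiply by $\rho$ the weight of every router whose circuit has utility above $\xi$.

A circuit passes this test with probability $u_q(s)$, so the proof of (1) applies with $K=1$ and $\beta=0$. With the choices of $\rho$ above, $T_0=\Theta(dm/((D-1)\ln D))$ rounds give distortion $D'=(1+D)/2$. Since $d\ge2m\ln m$, we may take $T_0\ge2m^2/(D-1)$.

In each round, the number of circuits above $\xi$ has conditional mean one and is at most $m$. By Chebyshev's inequality, more than $3T_0$ scores are needed with probability at most
$$\frac m{T_0}\le\frac{D-1}{2m}\le\frac1{D'}-\frac1D.$$
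Stopping at budget $3T_0$ loses at most this fraction of $U^*$, and so gives distortion $D$. ∎

### A.2 A planting lemma

Put $\zeta=m^{-4}$. A *gadget* describes a single query. It consists of a public random variable $\sigma$, a distribution $\tau_\sigma$ on circuits, and, for each $\sigma$ and circuit $z$, a law for the query's utilities, ranking and scores. We say that data with this law are *planted at* $z$.

Fix the public variables of all queries and a plant $\mathbf z\in\mathcal S^{\mathcal Q}$. Draw the data independently across queries. For a transcript $H$, let $P_{\mathbf z}(H)$ be the probability that the data agree with all answers in $H$. This quantity does not depend on the algorithm.

In our gadgets, a query contributes at most one ordered slate and one bit per circuit to a transcript. There are therefore at most $m^{2m|\mathcal Q|}$ distinct functions $\mathbf z\mapsto P_{\mathbf z}(H)$.

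We use two conditions.

- **Gap.** Draw $\sigma$, and then independent $z,z'\sim\tau_\sigma$. If $u$ is planted at $z$, then $\mathbb Eu(z)\ge U_1$, while $\mathbb Eu(g(z'))\le U_0$ for every $g:\mathcal S\to\mathcal S$.
- **Information.** For any fixed public variables and any permitted deterministic algorithm with budget $T$, there is a law $R$ on its transcripts such that
$$\mathbb E\left[(P_{\mathbf z}(H)/R(H))^a\right]\le e^{\kappa T}.$$
Here $\mathbf z\sim\prod_q\tau_{\sigma_q}$, and $H$ is generated under $\mathbf z$.

**Lemma A.3.** *Suppose both conditions hold with $1/\ln m\le a\le1$, and let $d\ge2m\ln m$. There are a model of capacity at most $d$, with $\lceil dm^9\rceil$ queries, and a distribution on instances for which $\mathbb EU^*\ge U_1-2\zeta$. On this distribution, every permitted algorithm with budget $T\le ad/(40\kappa)$ has $\mathbb EU(\hat\pi)\le U_0+3\zeta$.*

*Proof.* Let $\mathcal Z=\mathcal S$ and $N=\lfloor e^{d/2}\rfloor$. Draw the public variables independently. Then draw $\phi_1,\dots,\phi_N$ independently from $\prod_q\tau_{\sigma_q}$, and let these maps form $\Phi$. The capacity is at most $d$. The instance is planted at $\phi_I$ for a uniformly random index $I$.

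*Utilities.* Consider the event that
$$U(\phi_I)\ge U_1-\zeta,\qquad U(g\circ\phi_j)\le U_0+\zeta\quad\text{for all }g\text{ and }j\ne I.\tag{2}$$
Given $I$, the construction is independent across queries. By the gap condition and Hoeffding's inequality, (2) fails with probability at most $2e^{d-2dm}\le\zeta/2$. Thus, for at least half of the choices of public variables and $\Phi$, its conditional failure probability is at most $\zeta$.

*Transcripts.* Fix the public variables and put $\bar P=\mathbb E_{\mathbf z}P_{\mathbf z}$. For $\bar P(H)>0$, define
$$L_H(\mathbf z)=\frac{P_{\mathbf z}(H)}{\bar P(H)},\qquad f_H(\mathbf z)=L_H(\mathbf z)\,\mathbf 1[L_H(\mathbf z)\le N^{1/4}].$$
Hoeffding's inequality and a union bound show that
$$\frac1N\sum_if_H(\phi_i)\ge\mathbb E_{\mathbf z}f_H(\mathbf z)-N^{-1/8}\quad\text{for every }H,\tag{3}$$
except with probability $m^{2m|\mathcal Q|}\exp(-2N^{1/4})$. This is below $1/4$, because $2m|\mathcal Q|\ln m\le d^{12}$. Fix public variables and $\Phi$ for which (3) holds and (2) fails with probability at most $\zeta$.

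*Bounding the chance of success.* It suffices to consider a deterministic algorithm, which may depend on $\Phi$. Run it first against a fresh plant $\mathbf z\sim\prod_q\tau_{\sigma_q}$. The transcript has law $\bar P$, so $\mathbb E[R/\bar P]\le1$. Also, $\kappa T\le a\ln N/16$. Markov's inequality gives
$$\Pr[L_H(\mathbf z)>N^{1/4}]\le\Pr[P_{\mathbf z}/R>N^{1/8}]+\Pr[R/\bar P>N^{1/8}]\le2N^{-a/16}.$$
Multiply (3) by $\bar P(H)$ and sum over the algorithm's complete transcripts. Under the actual plant $\phi_I$, this yields
$$\Pr[L_H(\phi_I)>N^{1/4}]\le2N^{-a/16}+N^{-1/8}.$$
Let $\hat I(H)$ be the index of the map used in the output. Then
$$\Pr[\hat I=I,\ L_H(\phi_I)\le N^{1/4}]\le\sum_H\frac{N^{1/4}\bar P(H)}N=N^{-3/4}.$$
Hence $\Pr[\hat I=I]\le4N^{-a/16}=e^{-\Omega(m)}\le\zeta$. Together with (2), this proves the lemma. ∎

### A.3 Lower bounds in Theorem 3.2

Set
$$b=4(D-1),\qquad\tilde b=\min\{b,b^2\},\qquad a=1/\ln(e+b).$$
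Then $1/\ln m\le a\le1$ and $\tilde b/a=\Theta((D-1)\ln D)$.

For $P=\mathrm{Ber}(y')$ and $R=\mathrm{Ber}(y)$, Jensen's inequality gives
$$\mathbb E_P(P/R)^a\le1+\frac{(y'-y)^2}{y(1-y)}.\tag{4}$$
If $y\le1/2$ and $y'=(1+b)y$, we also have
$$\mathbb E_P(P/R)^a\le1+4\tilde by.\tag{5}$$
For $b\le1$, this follows from (4). For $b>1$, use that $(P/R)^a$ is at most $e$ on a success and at most $1$ on a failure.

**Defining the staircase.** Let
$$B=\max\{b,10^8/m\},\quad\theta=1+4B,\quad v_j=\frac B{(2+3B)\theta^j},\quad K=1+\left\lfloor\log_\theta\frac{mv_1}{16D}\right\rfloor.$$
We first check that
$$1\le K\le1+\frac m{128},\qquad K=\Omega\left(\frac{\ln(1+(D-1)m)}{\ln D}\right).\tag{6}$$
The upper bound follows from $v_1\le B/(2\theta)$ and $\ln\theta\ge4B/\theta$. There are two cases for the lower bounds.

- If $D\le2$, then $v_1\ge B/238$. Hence $mv_1/(16D)\ge\sqrt{mB}$ and $K\ge\ln(mB)/(8B)$. This gives (6) for either value of $B$.
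- If $D>2$, then $v_1\ge1/(60D)$ and $\theta\le16D$. Hence $mv_1/(16D)\ge m/(960D^2)\ge1$. It follows that $K\ge1$ and $\ln m\le K\ln(16D)+\ln(960D^2)=O(K\ln D)$.

The public variable is a uniformly random ranking. For $j\le K$, *level* $j$ consists of a *donor* in position $2j$ and a *target* in position $2j+1$. Their utilities are $(1+3B)v_j$ and $v_j$. These utilities sum to at most $1/4$ over all levels. Position $1$ receives the rest of the unit total, and all other positions receive zero.

If $z$ is the target of level $j$, planting at $z$ *lifts* that level by moving $bv_j$ from its donor to its target. Otherwise planting changes nothing. Lifting preserves the sum and the ranking. Scores are Bernoulli.

The distribution $\tau_\sigma$ gives target $j$ probability
$$\tau_j=\frac2{mKv_j}$$
and puts its remaining mass on the last position. Since $v_K\ge16D/m$, we have $\sum_j\tau_j\le1/(8D)$.

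**Bounding the utilities.** The planted circuit has expected utility
$$U_1=\frac2m(1+b).$$
For an independent $z'$, condition on its identity $s$, which is independent of the positions of $z$ and $z'$. If $g(s)=s$, the expected utility of $g(z')$ is
$$\sum_j\tau_j(1+b\tau_j)v_j\le U_0:=\frac2m\left(1+\frac b{8D}\right).$$
If $g(s)\ne s$, then given those two positions, $g(s)$ is uniform over the $m-1$ positions not occupied by $z'$. Its expected utility is at most $1/(m-1)\le U_0$. Finally,
$$U_1-DU_0=\frac{5(D-1)}m>(2+3D)\zeta.\tag{7}$$

**Bounding the information.** Whenever the algorithm scores one member of a level, give it both scores. This only helps it, and it then probes each level of each query at most once. Let $R$ be the transcript law when nothing is lifted.

For the analysis, add to the history whether each probed level is lifted. Given this history, a new level $j$ is lifted with probability at most $\tau_j/(1-\sum_i\tau_i)\le2\tau_j$. Scores outside the lifted level leave $P_{\mathbf z}/R$ unchanged.

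At a lifted level, apply (4) to the donor and (5) to the target. The expected multiplier of $(P_{\mathbf z}/R)^a$ is at most
$$(1+2\tilde bv_j)(1+4\tilde bv_j)\le1+8\tilde bv_j.$$
Thus each probe has conditional expected multiplier at most $1+16\tilde b\tau_jv_j$. The information condition holds with $\kappa=32\tilde b/(mK)$.

By Lemma A.3 and (7), distortion $D$ requires $\Omega(admK/\tilde b)$ scores. With (6), this is the noisy lower bound.

**Exact scores.** Keep the public random ranking, and put $v=1/(2(1+b))$. Let $\tau_\sigma$ choose the second position with probability $\tau_1=6/(mv)$ and the last position otherwise. Since $D\le c\sqrt m$, we have $\tau_1\le1/(8D)$.

Toss a coin whose success probability is $(1+b)v$ if $z$ is second, and $v$ otherwise. In ranking order, the utilities are $(2/3,1/3,0,\dots,0)$ on a success and $(1,0,\dots,0)$ on a failure. The same calculation as above gives the same $U_0$ and $U_1$.

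Reveal the coin when a query is first scored. Further scores on that query then add nothing. Let $R$ be the law under which every coin has bias $v$. By (5), the information condition holds with $\kappa=4\tilde b\tau_1v=24\tilde b/m$. Lemma A.3 and (7) give the lower bound $\Omega(adm/\tilde b)$. ∎

### A.4 Lower bounds in Theorem 4.1

**Defining the gadget.** There is now no public variable, and $\tau$ is uniform on $\mathcal S$. The ranking is uniformly random, hidden, and independent of the plant.

Take $0<b\le B\le1$, $\theta=1+4B$ and $v_j=v_1\theta^{1-j}$. After position $1$, place levels $1,\dots,K$. Level $j$ has $w_j$ donors of utility $(1+3B)v_j$, followed by $w_j$ targets of utility $v_j$. Later positions have utility zero.

If $z$ is a target in level $j$, add $bv_j$ to every target of that level and subtract it from every donor. Scores are Bernoulli. We will choose the parameters so that all utilities are at most $4/5$. Put
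$$W=\sum_jw_jv_j,\qquad\omega=\max_jw_jv_j,\qquad\kappa=\frac{10b^2}m\left(v_1+\frac{8\omega k}m\right).$$

Let $U_0$ be the average utility over positions, which planting does not change. With $z$ uniform, the utilities are exchangeable across circuits. The gap condition therefore holds with $U_1=U_0+bW/m$.

**Lemma A.4.** *Fix a slate of size at most $k$, its observed order, and the member to be scored. Let $\mu_z$ be the probability of score $1$ under plant $z$. Write $\bar\mu$ and $\mu_{\min}$ for the average and minimum over $z$. Then*
$$\frac1m\sum_z(\mu_z-\bar\mu)^2\le\frac{\kappa\mu_{\min}}5.$$

*Proof.* The bound increases with $k$, so assume the slate has size $k$. Its positions form a uniformly random $k$-subset of $[m]$, occupied in the observed order.

Let $V=v_j$ if the scored circuit lies in level $j$, and $V=0$ if it lies in no level. Define
$$e_z=\mathbb E\big[V\,\mathbf 1[z\text{ lies in the scored circuit's level}]\big].$$
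If $\mu^0$ is the success probability without planting, then
$$|\mu_z-\mu^0|\le be_z,\qquad e_z\le\mathbb EV\le\mu_{\min},\qquad\sum_ze_z\le2\omega.$$
The variance of $\mu_z$ is thus at most $2b^2\mu_{\min}\omega/m$. This suffices when $k>m/2$.

Suppose $k\le m/2$. By symmetry, all circuits outside the slate share values $\mu_{\rm out}$ and $e_{\rm out}$, and $ke_{\rm out}\le4\omega k/m$. Centering at $\mu_{\rm out}$ bounds the variance by
$$\frac{2b^2\mu_{\min}}m\Big(\sum_{z\in\text{slate}}e_z+ke_{\rm out}\Big).\tag{8}$$

Let the scored circuit be $i$-th in the slate, and let $X$ be its position in the full ranking. Given $X$, every higher position holds a slate member with the same probability $\alpha^-(X)$. Every lower position does so with the same probability $\alpha^+(X)$. Set these probabilities to zero when there is no such position.

Now $\mathbb E\alpha^-(X)$ is the probability that position $X-1$ holds a slate member. It is zero if $i=1$, and otherwise it equals $\binom{m-1}{k-1}/\binom mk=k/m$. Likewise, $\mathbb E\alpha^+(X)\le k/m$. Level $j$ has $2w_j$ positions, so
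$$\sum_{z\in\text{slate}}e_z\le v_1+2\omega\,\mathbb E[\alpha^-(X)+\alpha^+(X)]\le v_1+\frac{4\omega k}m.$$
Substituting into (8) finishes the proof. ∎

**Bounding the information.** Take $a=1$ and $R=\bar P$. Slate orders are independent of the plants, and each query is scored at most once. Given the history and the plants of previously scored queries, the next scored query therefore has a uniform plant.

If $\mu_{\min}=0$, all the $\mu_z$ coincide and the score leaves $P_{\mathbf z}/R$ unchanged. Otherwise, since $\bar\mu\le4/5$, the expected multiplier is
$$1+\frac1m\sum_z\frac{(\mu_z-\bar\mu)^2}{\bar\mu(1-\bar\mu)}\le1+\kappa.$$
This verifies the information condition.

**Unit-sum utilities.** Set
$$b=20\epsilon,\quad B=\max\{b,40/m\},\quad\Lambda=2+\frac{Bk}{20},\quad K=\lceil\log_\theta\Lambda\rceil.$$
Let $w=Bm/(10\Lambda)$, which is at least $1$, and put $w_j=\lceil w\theta^{j-1}\rceil$. The levels fit, because $\sum_j2w_j\le5w\Lambda/B=m/2$.

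Choose $v_1$ so that $W=1/10$. Position $1$ receives the remaining utility $1-(2+3B)W\in[1/2,4/5]$. Then $U_0=1/m$ and $U_1=(1+2\epsilon)/m$.

Since $wv_1\le w_jv_j\le2wv_1$, we have $v_1\le1/(10Kw)$ and $\omega\le1/(5K)$. Using $K\ge\ln\Lambda/(4B)$ and $2+\epsilon k\le\Lambda\le4+\epsilon k$, we get
$$\kappa=O\left(\frac{\epsilon^2\Lambda}{m^2\ln\Lambda}\right)=O\left(\frac{\epsilon^2}{m^2}\cdot\frac{\epsilon k}{\ln(1+\epsilon k)}\right).$$
As $U_1-(1+\epsilon)U_0=\epsilon/m>8\zeta$, Lemma A.3 proves the first lower bound.

**Utilities in $[0,1]$.** Set
$$b=14000\epsilon,\quad B=\max\{b,40/m\},\quad K=\lceil1/B\rceil,\quad w_j=\lceil Bm/16\rceil,\quad v_1=1/8.$$
Give position $1$ utility $3/4$. The levels occupy at most $m/2$ positions. Every $v_j$ is at least $e^{-4}/8$, so $W\ge m/7000$ and $U_1-U_0\ge2\epsilon$.

Also, $\omega\le Bm/64$, which gives $\kappa=O(\epsilon^2(1+\epsilon k)/m)$. Since $\epsilon>5\zeta$, Lemma A.3 proves the second lower bound. ∎

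### A.5 Proof of Theorem 4.2

Use either gadget from Section A.4. Call each nonempty set $\phi_0^{-1}(y)$ a *cell*. Draw an independent uniform circuit $z_y$ for each cell, and plant all of its queries at $z_y$.

Given the plants, a query's planted circuit has expected utility $U_1$. By symmetry and the constant sum, every other circuit has expected utility at most $U_0$. Let $A(\pi)$ be the fraction of queries that $\pi$ sends to their plants. The router given by $\phi_0$ and $g(y)=z_y$ has $A=1$. Hoeffding's inequality and a union bound over the at most $e^d$ routers give
$$\mathbb EU^*\ge U_1-2\zeta,\qquad\mathbb EU(\hat\pi)\le U_0+(U_1-U_0)\,\mathbb EA(\hat\pi)+2\zeta.\tag{9}$$

Consider a deterministic algorithm with budget $T\le r/(2000\kappa)$, and put $t=\lfloor1/(200\kappa)\rfloor$. Cells that receive more than $t$ scores contain at most a fraction $T/((t+1)r)\le1/10$ of the queries.

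Fix a query $q$, and condition on the plants outside its cell. Stop the algorithm just before its $(t+1)$-st score in that cell. If it finishes without being stopped, regard $\hat\pi(q)$ as a guess of the cell's plant.

Let $P_z$ be the law of the stopped transcript when that plant is $z$. Let $R$ be its law when each query in the cell instead has an independent uniform plant. These laws differ only at scores inside the cell, whose means are $\mu_z$ and $\bar\mu$ respectively. Bernoulli relative entropy is at most the corresponding $\chi^2$ divergence. The chain rule and Lemma A.4 therefore give
$$\frac1m\sum_z\mathrm{KL}(R\,\|\,P_z)\le t\kappa.$$
By Pinsker's inequality, a correct guess occurs with probability at most $1/m+\sqrt{t\kappa/2}\le1/m+1/20$.

Averaging over $q$ gives $\mathbb EA(\hat\pi)\le1/10+1/20+1/m\le1/4$. For the unit-sum gadget, (9) now gives
$$\mathbb EU^*\ge\frac{1+2\epsilon}m-2\zeta,\qquad\mathbb EU(\hat\pi)\le\frac{1+\epsilon/2}m+2\zeta,$$
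which rules out distortion $1+\epsilon$. For the other gadget, the expected additive error is at least $3\epsilon/2-4\zeta>\epsilon$. Averaging extends both conclusions to randomized algorithms. Both targets thus require $\Omega(r/\kappa)$ scores. ∎

**Ties.** The lower bounds do not depend on how ties are reported. Mix each utility vector with weight $\eta$ of a fixed unit-sum vector that strictly decreases along the ranking. As $\eta\to0$, the utilities and the law of the finite Bernoulli score table converge to those above, and exact scores still reveal only the same coin. The strict inequalities in the proofs therefore hold without ties for small enough $\eta$.
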